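# Beyond Entropy in Single-Server Information Retrieval: The Download Cost of Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a user sends one query to a single server, hiding her request among $N$ independent files costs $N$ times the entropy of a file. We determine what replaces the entropy when she may adapt her queries to earlier answers. For every file distribution, and up to universal constants, it is the geometric mean of the self-information $\imath(X)$ if leakage is measured by log-loss. If leakage is measured by the server's inference accuracy, it is $(\mathsf E\sqrt{\imath(X)})^2+\varepsilon\log^*(2/\varepsilon)$, where $1-\varepsilon$ is the probability of the most likely file. The gain over one-round schemes is unbounded, and no number of rounds removes the $\log^*$ term. For sparse binary files we also find the dependence on the distortion, and show that each additional unit of guessing advantage granted to the server replaces the cost per nonempty file by its logarithm.

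## I. Introduction

Private information retrieval (PIR) [1] lets a user fetch a file without telling the server which one she wants. With one server and information-theoretic privacy, she has to download the whole dataset. Weng *et al.* [2] lower this cost by allowing both leakage and distortion. Their formulation of information retrieval (IR) admits arbitrary file distributions and variable-length answers. It has two leakage metrics: log-loss, or mutual information (MI), which they use for training, and inference accuracy, which they use for evaluation.

For independent files and exact recovery, both metrics give the same law: a crowd of $N$ files costs $N$ times the entropy. This law relies on the query being independent of the data. However, a nonuniform file is sometimes cheap to describe and sometimes expensive, and a cheap file could be hidden in a larger crowd. The user does not know which kind she is asking for, and finding out costs both download and privacy. We ask: *which functional of the file distribution replaces the entropy if she is allowed to find out?*

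The contributions are the following.

- We identify this functional, up to universal constants, for every finite file distribution and both metrics (Theorem 1). The two functionals can differ from each other, and from the entropy, by powers of the file size.
- For binary files of density $\varepsilon$, we show that the optimal rate at Hamming distortion $\mathsf D$ and small accuracy $\mathsf L$ is of order $(\varepsilon-\mathsf D)^2\log^*(1/\varepsilon)/(\varepsilon\mathsf L)$. With a fixed number $r$ of rounds, $\log^*$ becomes the $r$-fold iterated logarithm (Theorem 2).
- Near perfect privacy, we show that the trade-off is a staircase. If the server may guess $k$ times better than chance, the cost per nonempty file is the $k$-fold iterated logarithm of $1/\varepsilon$ (Theorem 3).

### A. Related Work

The one-round trade-off for uniform files was found by Lin *et al.* [3] in the lossless case, and by Yakimenka *et al.* [4] in the lossy case with infinite file size. Semantic PIR [5] treats files of unequal lengths, but the lengths are known in advance. Interaction does not increase the capacity of multi-server PIR [6]. For one server holding $\mathsf M$ uniform bits, Jain *et al.* [7] showed that leaking $k$ bits about the index leaves a download of $\mathsf M/2^{O(k)}$, even with interaction. The gains found here vanish for uniform files.

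Our schemes use the approximate membership testers of Carter *et al.* [8]. Hashing with lengths that grow like a tower is an idea from protocols for sparse disjointness [9] and equality [10]. Contacting a server only after a filter hit is also the design of Safe Browsing, whose leakage is examined in [11]. In [9], [10], the overhead becomes constant after $\log^*$ rounds. Here a $\log^*$ overhead survives any number of rounds, which requires a different converse. The factorization of transcripts and the chain-rule argument in Lemma 3 are standard tools of communication complexity.

## II. Preliminaries and System Model

### A. Notation

Logarithms are to base 2, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most 1. The constants $c,C>0$ and those in $O(\cdot)$ and $\Theta(\cdot)$ are universal. A term $O_P(1)$ is bounded in terms of the file distribution only.

A file $X$ has a distribution $P$ with finite support of size at least two. We denote a most likely value by $0$ and call it the *empty* file. Let
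$$\varepsilon=1-P(0),\qquad \imath(x)=\log\frac1{P(x)} .$$
Put $\lambda_0=2/\varepsilon$ and $\lambda_{s}=\log\lambda_{s-1}$, and let $J$ be the largest $s$ with $\lambda_s\ge1$. Then $J\ge1$, $J=\Theta(\log^*(2/\varepsilon))$, and
$$\lambda_J<2,\qquad \varepsilon\lambda_1\le2,\qquad \lambda_{s-1}\ge1.8\lambda_s\quad(1\le s\le J).\tag{1}$$

### B. Interactive Single-Server Information Retrieval

The server stores independent files $\mathbf X=(X_1,\dots,X_{\mathsf M})$, each with distribution $P$. The user holds a uniform index $M$ and private randomness $S$, independent of each other and of $\mathbf X$.

**Definition 1.** In an *interactive IR scheme*, queries and answers from finite alphabets alternate for a bounded number of rounds.

1. A query is a function of $(M,S)$ and the previous messages.
2. An answer is a possibly randomized function of $\mathbf X$ and the previous messages. It is a word of a binary prefix-free code determined by those messages.
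3. The user ends with a fixed stop message and outputs an estimate $\hat X$, a function of $M$, $S$, and the transcript $T$.

An $r$-round scheme has at most $r$ answers. The model of [2] corresponds to $r=1$.

A *history* $t$ is an initial segment of a transcript, possibly ending inside an answer. Its probability given $(M,S,\mathbf X)$ is a function of $(M,S)$ times a function of $\mathbf X$. Hence **$(M,S)$ and $\mathbf X$ are independent given $t$**. Moreover, a query does not change the posterior of $\mathbf X$, and an answer does not change that of $(M,S)$. We write
$$p_t(m)=\Pr(M=m\mid t),\qquad a_t=\max_m p_t(m).$$

### C. Problem Formulation

Let $W$ be the number of downloaded bits. The rate is $\mathsf R=\mathsf E[W]$, in bits per file. As in [2], upload is not counted. The server knows $\mathbf X$ and $T$, so its accuracy and the MI leakage are
$$\mathsf L=\mathsf E[a_T],\qquad \mathsf L_{\rm MI}=\mathsf I(M;T,\mathbf X)=\log\mathsf M-\mathsf H(M|T).$$
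The distortion is $\mathsf D=\Pr(\hat X\ne X_M)$, and a scheme is *lossless* if $\mathsf D=0$. We denote by $\mathsf R_r(\mathsf D,\mathsf L)$ the infimum rate of $r$-round schemes with distortion at most $\mathsf D$ and accuracy at most $\mathsf L$, and put $\mathsf R_\infty=\inf_r\mathsf R_r$.

## III. Rate-Distortion-Leakage Trade-off

We first treat arbitrary file distributions, then sparse binary files, and finally describe the schemes.

### A. Optimal Download Rate for an Arbitrary Distribution

**Lemma 1.** Every lossless scheme satisfies $\mathsf E[\imath(X_M)/p_T(M)]\le\mathsf R$.

*Proof:* See Appendix A. ∎

In one round, $p_T(M)$ is independent of $X_M$. Lemma 1 and Jensen's inequality then give the entropy law
$$\mathsf R\ge \mathsf H(X)/\mathsf L,\qquad \mathsf R\ge \mathsf H(X)\,\mathsf M2^{-\mathsf L_{\rm MI}}.\tag{2}$$
For interactive schemes, the role of $\mathsf H(X)=\mathsf E[\imath(X)]$ is taken by
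$$\Phi=\Bigl(\mathsf E\sqrt{\imath(X)}\Bigr)^2+\varepsilon J,\qquad G=2^{\mathsf E[\log\imath(X)]}.$$

**Theorem 1.** For every $P$, every lossless scheme satisfies
$$\mathsf R\ge c\,\Phi/\mathsf L,\qquad \mathsf R\ge G\,\mathsf M2^{-\mathsf L_{\rm MI}}.$$
Conversely, there is a number $N_P$ such that, whenever $N_P\le N\le \mathsf M/N_P$,

- (a) some lossless scheme has $\mathsf L\le1/N$ and $\mathsf R\le C\Phi N$;
- (b) some lossless scheme has $\mathsf L_{\rm MI}\le\log(\mathsf M/N)$ and $\mathsf R\le CGN$.

The converse is proved in Appendix A and achievability in Appendix C.

### B. Sparse Binary Files

Now let $X\in\{0,1\}$ with $P(1)=\varepsilon\le1/16$. Retrieval is then a membership test in a sparse set. Distortion $\varepsilon$ needs no download, so we write $\mathsf D=(1-\delta)\varepsilon$ with $0<\delta\le1$.

**Theorem 2.** If $5J/\mathsf M\le\mathsf L\le\delta\varepsilon$, then
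$$\mathsf R_\infty(\mathsf D,\mathsf L)=\Theta\Bigl(\frac{\delta^2\varepsilon J}{\mathsf L}\Bigr),$$
and, for $1\le r\le J$,
$$c\,(\lambda_r+J)\frac{\delta^2\varepsilon}{\mathsf L}\le\mathsf R_r(\mathsf D,\mathsf L)\le C\,r\lambda_r\frac{\delta^2\varepsilon}{\mathsf L}.$$
The lower bounds hold for all $\mathsf L$ and $\mathsf M$.

**Theorem 3.** Fix an integer $k\ge1$ and $\theta\in[0,1)$. There are $c',\varepsilon_0,n_0>0$, depending only on $k$ and $\theta$, such that for $\varepsilon\le\varepsilon_0$, $\mathsf M\varepsilon\ge n_0$, and $\mathsf L=(k+\theta)/\mathsf M$,
$$c'\,\mathsf M\varepsilon\lambda_k\le\mathsf R_\infty(0,\mathsf L)\le\mathsf R_k(0,\mathsf L)\le C\,\mathsf M\varepsilon\lambda_k .$$

For example, doubling the server's chance of a correct guess lowers the cost per nonempty file from order $\log(1/\varepsilon)$ to order $\log\log(1/\varepsilon)$. By (2), a one-round scheme gains only a constant factor.

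The converses are proved in Appendix B and achievability in Appendix C. The intuition for the converses is as follows. A user whose file is nonempty needs a long download. At each stage, some users with empty files cannot yet tell that they differ from her, and most of them must leave before the download grows exponentially. Each such wave of departures is visible to the server and adds a fixed amount to its accuracy. There are about $\log^*(1/\varepsilon)$ waves.

### C. Achievable Schemes

**Bucket code.** To describe at most $z$ elements of an ordered set of size $u$, cut the set into buckets of size $2^b$. For each bucket, send a 1 and a $b$-bit offset for each selected element, and then a 0. This prefix-free code uses at most $\lceil u/2^b\rceil+z(b+1)$ bits.

**Filter.** A *$b$-filter* for a set $\mathcal Z$ of $z$ indices consists of $z$ in unary, followed by the bucket code of $h(\mathcal Z)$. Here $h$ is a fresh uniformly random function from the indices to $\{1,\dots,z2^b\}$. An index *passes* if its hash lies in $h(\mathcal Z)$; if $z=0$, none passes. The filter has at most $z(b+3)+1$ bits. Members pass, and given $h(\mathcal Z)$, nonmembers pass independently with probability at most $2^{-b}$.

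The user includes all hash functions that might be needed, denoted by $F$, in her first query. Given $(\mathbf X,F)$, the transcript is then a function of $M$, so
$$\mathsf L=\frac1{\mathsf M}\,\mathsf E\bigl[\text{number of distinct transcripts given }(\mathbf X,F)\bigr].\tag{3}$$

**Sieve.** Let $\mathcal U\ni M$ be a *pool* of indices known to both parties, and let $\mathcal Z\subseteq\mathcal U$ index its nonempty files. For $r\le J$, the $r$-round sieve works as follows.

- In round $s<r$, the server sends a $\lceil2\lambda_{r+1-s}\rceil$-filter for $\mathcal Z$. If $M$ does not pass, the user outputs 0 and stops.
- In round $r$, the server sends $\mathcal Z$ by the bucket code with $b=\lceil\lambda_1\rceil$. If $M\notin\mathcal Z$, the user outputs 0 and stops.

**Lemma 2.** Fix the dataset, the pool, and $M$, and let $y=|\mathcal Z|+\varepsilon|\mathcal U|+1$. The sieve always downloads $O(y\lambda_1)$ bits. If $X_M=0$, then round $s\ge2$ is reached with probability at most $\lambda_{r+1-s}^{-2}$, and the expected download is $O(y\lambda_r)$.

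*Proof:* Round $s$ costs at most $6y\lambda_{r+1-s}$ bits. A nonmember passes the filter of round $s-1$ with probability at most $2^{-2\lambda_{r+2-s}}=\lambda_{r+1-s}^{-2}$. Summing over $s$ with (1) gives both cost bounds. ∎

For general $P$, put $\Lambda=J/\varepsilon$. A nonempty value $x$ has *class* $j$ if $j\ge0$ is the least integer with $\imath(x)\le16^j\Lambda$. Let $w_j$ be the probability of class $j$, and let $j^*$ be the largest class.

To *deliver* from a known set of class-$j$ files, the parties cut the set into groups of $n_j$ files, the last possibly smaller. The user names her group, and the server sends it with a Shannon code, using at most $2\cdot16^j\Lambda$ bits per file. *Blocks* of a given length are the consecutive index intervals of that length, the last possibly shorter.

**Scheme A (accuracy).** Level-$i$ blocks have length $2^iK$, where $K$ is a parameter.

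1. For $i=j^*,\dots,1$, the user names her level-$i$ block and receives an $i$-filter for its class-$i$ files. At the first pass, she moves to Step 2 *at level $i$*. If she never passes, she names her level-0 block and moves on at level 0.
2. The parties run the $J$-round sieve on the pool of indices consistent with the history. A level-$i$ pool contains no file of class above $i$, since such a file would have passed earlier.
3. If $X_M\neq0$, the server lists the classes of the pool's nonempty files in unary. The parties deliver from those in the user's class.

**Scheme B (MI).** Here $K\ge2^{j^*}$ is a power of two.

1. The user names her block of length $K$, and the parties run the $J$-round sieve on it.
2. If $X_M\ne0$, then for $j=0,1,\dots$ she names her block of length $K/2^j$. The server marks the class-$j$ files in that block, using one bit per nonempty file. Once hers is marked, the parties deliver from the marked files.

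## IV. Examples

The table gives the order of the rate per member of the crowd.

| File distribution | One round, $\mathsf H(X)$ | Accuracy, $\Phi$ | MI, $G$ |
|---|---|---|---|
| Uniform on $B$ bits | $B$ | $B$ | $B$ |
| Binary, small density $\varepsilon$ | $\varepsilon\log\frac1\varepsilon$ | $\varepsilon\log^*\frac1\varepsilon$ | $\varepsilon$ |
| $B$ uniform bits with probability $B^{-1/2}$, otherwise empty | $\sqrt B$ | $1$ | $1/\sqrt B$ |

Large gains require files whose compressed sizes vary widely. For files of $\beta$ i.i.d. symbols from a fixed source, the three means of $\imath(X)$ are asymptotically equal as $\beta\to\infty$. This is the limit studied in [2, Thm. 1].

It also matters that the rate is an expectation, as in [2]. If a lossless scheme always has $W\le w$, then Lemma 3 below gives $w\ge\mathsf H(X)/\mathsf L$.

## V. Conclusion

With adaptive queries, the price of single-server privacy is no longer set by the entropy, and log-loss and accuracy lead to different laws. We have determined both up to universal constants. The constants are not optimized, and the $\log^*$ term is of structural rather than numerical interest. Sharp constants and lossy retrieval for general distributions remain open. So does the gap between $\lambda_r+J$ and $r\lambda_r$ when $r<J$ grows with $1/\varepsilon$.

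## Appendix A: Proof of Lemma 1 and the Converse of Theorem 1

Given $(M,S)$, the concatenated answers form a prefix-free description of $T$. Since $\mathbf X$ is independent of $(M,S)$,
$$\mathsf R\ge\mathsf H(T|M,S)\ge\mathsf I(\mathbf X;T|M,S)\ge\mathsf I(\mathbf X;T).$$
Fix a transcript $t$ and an index $m$ with $p_t(m)>0$. Given $t$, $M=m$, and $S$, the output is fixed and equals $X_m$. By conditional independence, $X_m$ equals a constant $x_m$ given $t$ alone. The divergence of the posterior of $\mathbf X$ from its prior is therefore at least
$$\sum_{m:\,p_t(m)>0}\imath(x_m)=\mathsf E\Bigl[\frac{\imath(X_M)}{p_t(M)}\Bigm|t\Bigr].$$
Averaging over $t$ proves Lemma 1.

Jensen's inequality now gives $\log\mathsf R\ge\log G+\mathsf H(M|T)$, which is the MI bound. The Cauchy–Schwarz inequality gives
$$\Bigl(\mathsf E\sqrt{\imath(X)}\Bigr)^2\le\mathsf R\,\mathsf E[p_T(M)]\le\mathsf R\mathsf L.$$

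It remains to show that $\mathsf R\mathsf L\ge c\varepsilon J$. If $\varepsilon>1/16$, this follows from the last display, since $J\le3$ and $\imath(x)\ge\imath(0)\ge\varepsilon$. Otherwise, a server holding only the bits $1\{X_m\ne0\}$ can sample the files given these bits and run the scheme. This yields a lossless binary scheme with the same rate and accuracy. The converse of Theorem 2, proved next, applies to it. ∎

## Appendix B: Converses of Theorems 2 and 3

### A. Information and Accuracy

Let $\mathcal E$ be a set of transcripts extending a history $t$. Since $a_T\ge p_T(m)$ for every $m$,
$$\mathsf E[a_T1\{T\in\mathcal E\}\mid t]\ge\max_m p_t(m)\Pr(T\in\mathcal E\mid t,M=m).\tag{4}$$
In particular, for any family of histories none of which extends another,
$$\sum_t\Pr(t)\,a_t\le\mathsf L.\tag{5}$$

**Lemma 3.** For any $P$, let $\Pi$ be the transcript cut off by a rule that depends only on the history. Then
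$$\mathsf I(X_M;\Pi|M)\le\sum_t\Pr(t)\,a_t,$$
where $t$ ranges over the histories at which the server sends a bit of $\Pi$.

*Proof:* Let $X_{<m}=(X_1,\dots,X_{m-1})$. By independence of the files, the left side is at most $\mathsf I(X_M;\Pi|M,X_{<M})$. Expand this by the chain rule along the tree of histories. A message of the user contributes nothing, because it is independent of $\mathbf X$ given the history and $M$. A bit $B$ sent at $t$ contributes
$$\Pr(t)\sum_mp_t(m)\,\mathsf I(X_m;B|X_{<m},t)\le\Pr(t)\,a_t\,\mathsf I(\mathbf X;B|t)\le\Pr(t)\,a_t.\qquad∎$$

From now on the files are binary. We write $\Pr^+$ and $\mathsf E^+$ for conditioning on $X_M=1$. Let $Q=\Pr(X_M=1\mid\Pi,M)$. For every function $f$ of $(\Pi,M)$,
$$\mathsf E^+[f]=\mathsf E[fQ]/\varepsilon.\tag{6}$$
The binary divergence $d(q\|\varepsilon)$ is nonnegative and at least $q\log(q/\varepsilon)-q\log e$. It is thus at least $qb/2$ when $q>2^b\varepsilon$ and $b\ge3$. Since $\mathsf E[d(Q\|\varepsilon)]=\mathsf I(X_M;\Pi|M)$, we obtain
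$$\Pr{}^+(Q>2^b\varepsilon)\le\frac{2\,\mathsf I(X_M;\Pi|M)}{b\varepsilon}\qquad(b\ge3).\tag{7}$$

Let $\Pi_\ell$ be the history just before the $\ell$-th downloaded bit, or $T$ if $W<\ell$. Let $Q_\ell$ and $Q_T$ be the values of $Q$ for $\Pi_\ell$ and $T$. Lemma 3, (5), and (7) give
$$\Pr{}^+(Q_\ell>2^b\varepsilon)\le\frac{2\ell\mathsf L}{b\varepsilon}\qquad(b\ge3).\tag{8}$$

Let $\mathcal G=\{Q_T>1/2\}$. The distortion equals $\varepsilon-\mathsf E[1\{\hat X=1\}(2Q_T-1)]$, which is at least $\varepsilon-\mathsf E[Q_T1_{\mathcal G}]$. Hence
$$\Pr{}^+(\mathcal G)\ge\delta.\tag{9}$$
The event $\{W\ge1\}$ is determined by $(M,S)$ and contains $\mathcal G$. Therefore $\mathsf R\ge\Pr^+(W\ge1)\ge\delta$.

Define
$$\kappa=\frac{\mathsf R\mathsf L}{\delta^2\varepsilon},\qquad\bar\kappa=\max\{\kappa,1\}.$$
On $\mathcal G$, either $Q_\ell>8\varepsilon$, or $Q_\ell\le8\varepsilon$ and $W\ge\ell$. By (6), (8), (9), and Markov's inequality,
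$$\delta\le\frac{2\ell\mathsf L}{3\varepsilon}+\frac{8\mathsf R}{\ell}.$$
Taking $\ell=\lceil16\mathsf R/\delta\rceil\le17\mathsf R/\delta$ gives $\kappa\ge1/23$. Thus $\kappa\ge\bar\kappa/23$, and it suffices to bound $\bar\kappa$ from below.

We will use one fact about towers. For $1\le j\le J$, if $b_i\ge1$ and $b_{i+1}\le4^{b_i}$ for all $i\ge1$, then
$$b_1\le\lambda_j/4\quad\Longrightarrow\quad2^{b_i}\varepsilon\le1/2\ \text{ for }1\le i\le j.\tag{10}$$
Indeed, $4b_{i+1}\le2^{4b_i}$, so induction gives $4b_i\le\lambda_{j+1-i}\le\lambda_1$. Hence $4\cdot2^{b_i}\le2^{4b_i}\le2/\varepsilon$.

### B. Lists and Departures

The next lemma shows that a user with a nonempty file who stays much longer than average lies on a short list known to the server.

**Lemma 4.** For every integer $\ell\ge1$ there is a list $\mathcal L$ of at most $5\ell$ indices, determined by $(\Pi_\ell,\mathbf X)$, such that
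$$\Pr{}^+(W\ge\ell,\ M\notin\mathcal L)\le6\mathsf R/\ell.$$

*Proof:* For a history $t$, put
$$Y_t=\sum_mX_m\min\{\ell p_t(m)/\varepsilon,\,1\}.$$
With $t=\Pi_\ell$, let $\mathcal L=\{m:X_m=1,\ p_t(m)\ge\varepsilon/\ell\}$ if $Y_t\le5\ell$, and let $\mathcal L$ be empty otherwise. Then $|\mathcal L|\le5\ell$.

Given $(t,\mathbf X)$ with $Y_t\le5\ell$, the probability that $X_M=1$ and $M\notin\mathcal L$ is at most $\varepsilon Y_t/\ell\le5\varepsilon$. This case contributes at most $5\Pr(W\ge\ell)\le5\mathsf R/\ell$ to the probability in the lemma.

For the case $Y_{\Pi_\ell}>5\ell$, fix $(M,S)$. At most $2^{\ell-1}$ histories can then precede the $\ell$-th bit. Under $\Pr^+$, the files other than $X_M$ remain independent with density $\varepsilon$. For each fixed $t$, this gives $\mathsf E^+[e^{Y_t}\mid M,S]\le e^{1+(e-1)\ell}$. By Markov's inequality and a union bound, some of these histories has $Y_t>5\ell$ with probability at most
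$$2^{\ell-1}e^{1+(e-1)\ell-5\ell}\le e^{-2\ell}\le1/\ell.$$
Only values of $(M,S)$ with $W\ge1$ matter, and they have probability at most $\mathsf R$. This case contributes at most $\mathsf R/\ell$. ∎

A single list then forces leakage in every sufficiently long window of download lengths.

**Lemma 5.** Let $\ell<\ell'$ be positive integers, and let $b\ge3$ and $\eta>0$ satisfy
$$2^b\varepsilon\le\tfrac12,\qquad\frac{2\ell\mathsf L}{b\varepsilon}\le\eta,\qquad\frac{2^b\mathsf R}{\ell'}\le\eta.$$
If $\mathcal L$ is determined by $(\Pi_\ell,\mathbf X)$ and has at most $z$ elements, then
$$\mathsf E[a_T1\{\ell\le W<\ell'\}]\ge\frac\varepsilon z\bigl(\Pr{}^+(\mathcal G,\,M\in\mathcal L)-2\eta\bigr).$$

*Proof:* Let $g(t,m)=\Pr(W\ge\ell'\mid\Pi_\ell=t,M=m)$. For a history $t$ that precedes the $\ell$-th bit, (4) gives
$$\begin{aligned}\mathsf E[a_T1\{W<\ell'\}\mid t]&\ge\max_mp_t(m)(1-g(t,m))\\&\ge\frac1z\,\mathsf E\Bigl[\sum_{m\in\mathcal L}p_t(m)(1-g(t,m))\Bigm|t\Bigr]\\&=\frac1z\,\mathsf E\bigl[1\{M\in\mathcal L\}(1-g(t,M))\bigm|t\bigr].\end{aligned}$$
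The equality uses the independence of $M$ and $\mathbf X$ given $t$.

Average over $t$, and keep only the event $\mathcal G\cap\{X_M=1,\ Q_\ell\le2^b\varepsilon\}$. On this event $W\ge\ell$, because $Q_\ell\le1/2<Q_T$. The left side of the lemma is therefore at least $\varepsilon/z$ times
$$\Pr{}^+(\mathcal G,M\in\mathcal L)-\Pr{}^+(Q_\ell>2^b\varepsilon)-\mathsf E^+[g\,1\{Q_\ell\le2^b\varepsilon\}].$$
The second term is at most $\eta$ by (8). By (6), the third is at most $2^b\mathsf E[g]=2^b\Pr(W\ge\ell')\le\eta$. ∎

### C. Any Number of Rounds

Let $\eta=\delta/8$ and $\tau_1=48$, and define
$$\ell_i=\lceil\tau_i\mathsf R/\delta\rceil,\qquad b_i=32\bar\kappa\tau_i,\qquad\tau_{i+1}=8\cdot2^{b_i}.$$
Since $\ell_i\le2\tau_i\mathsf R/\delta$, the triple $(\ell_i,\ell_{i+1},b_i)$ satisfies the last two conditions of Lemma 5. Also, $b_{i+1}=256\bar\kappa2^{b_i}\le b_i2^{b_i}\le4^{b_i}$.

Put $j=\lceil J/2\rceil$. If $b_1>\lambda_j/4$, then $6144\bar\kappa>\lambda_j\ge1.8^{\lfloor J/2\rfloor}\ge J/2$, and we are done. Otherwise, (10) supplies the first condition of Lemma 5 for all $i\le j$.

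Take the list of Lemma 4 for $\ell_1$. It has at most $245\mathsf R/\delta$ elements and is determined by $(\Pi_{\ell_i},\mathbf X)$ for every $i$. By (8), $\Pr^+(\mathcal G,W<\ell_1)\le\delta/8$. Together with (9) and Lemma 4, this gives $\Pr^+(\mathcal G,M\in\mathcal L)\ge3\delta/4$. The windows $[\ell_i,\ell_{i+1})$ are disjoint, so Lemma 5 yields
$$\mathsf L\ge j\cdot\frac{\varepsilon\delta}{245\mathsf R}\cdot\frac\delta2 .$$
Thus $\kappa\ge j/490$. In both cases, $\kappa\ge cJ$.

### D. At Most $r$ Rounds

Put $b_0=0$, and for $i\ge1$ define
$$\tau_i=2^{i+2+b_{i-1}},\qquad b_i=2^{i+4}\bar\kappa\tau_i,\qquad h_i=\tau_i\mathsf R/\delta.$$
Cut the transcript after the $i$-th query if the expected length of the $i$-th answer, given the history, exceeds $h_i$. Let $\Pi^{(i)}$ be the transcript up to the first cut, the end of the $i$-th answer, or termination, whichever comes first. Let $Q^{(i)}$ be the corresponding value of $Q$, with $Q^{(0)}=\varepsilon$.

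Since $a_t$ is constant during an answer, Lemma 3 and (5) give
$$\mathsf I(X_M;\Pi^{(i)}|M)\le(h_1+\dots+h_i)\mathsf L\le2h_i\mathsf L.$$
By (7), $\Pr^+(Q^{(i)}>2^{b_i}\varepsilon)\le\delta2^{-i-2}$.

By Markov's inequality, a cut in round $i$ has probability at most $\mathsf R/h_i$. A query does not change $Q$, so (6) gives
$$\Pr{}^+\bigl(\text{cut in round }i,\ Q^{(i-1)}\le2^{b_{i-1}}\varepsilon\bigr)\le\delta2^{-i-2}.$$
Outside all these events, whose total $\Pr^+$-probability is at most $\delta/2$, no cut occurs and $Q_T\le2^{b_r}\varepsilon$. By (9), we must have $2^{b_r}\varepsilon>1/2$.

Finally, $b_{i+1}=4^{i+4}\bar\kappa2^{b_i}\le4b_i2^{b_i}\le4^{b_i}$ for $i\ge1$. So (10) forces $256\bar\kappa=b_1>\lambda_r/4$, and $\kappa\ge c\lambda_r$. With Part C, this proves the converse of Theorem 2. ∎

### E. The Staircase

Here $\delta=1$. Choose $\eta\in(0,1/4)$ with
$$(k+1)\frac{1-3\eta}{1+\eta}>k+\theta.$$
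Put $n=\mathsf M\varepsilon$ and $\rho=\max\{1,\mathsf R/n\}$. Let $\mathcal L$ be the set of all nonempty files if there are at most $(1+\eta)n$ of them, and let it be empty otherwise. For large $n_0$, Chebyshev's inequality gives $\Pr^+(M\in\mathcal L)\ge1-\eta$.

Starting from $\tau_1=1/\eta$, define
$$\ell_i=\lceil\tau_i\rho n\rceil,\qquad b_i=4(k+1)\rho\tau_i/\eta,\qquad\tau_{i+1}=2^{b_i}/\eta.$$
The last two conditions of Lemma 5 hold, and $b_{i+1}=b_12^{b_i}\le4^{b_i}$. Take $\varepsilon_0$ small enough that $k\le J$.

Suppose that $b_1\le\lambda_k/4$. By (10) and Lemma 5, each window $[\ell_i,\ell_{i+1})$ with $i\le k$ contributes at least $(1-3\eta)/((1+\eta)\mathsf M)$ to the accuracy. The event $W<\ell_1$ has probability at least $1-\eta$, so it contributes at least $(1-\eta)/\mathsf M$. The total exceeds $(k+\theta)/\mathsf M$, a contradiction.

Hence $\rho>\eta^2\lambda_k/(16(k+1))$. For small $\varepsilon_0$ this bound exceeds 1, so $\mathsf R=\rho n\ge c'n\lambda_k$. ∎

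## Appendix C: Achievable Schemes From Section III-C

### A. Binary Files

Run the $r$-round sieve on a block of length at most $K$. By Lemma 2 and $\varepsilon\lambda_1\le2$, the expected download is
$$O\bigl((K\varepsilon+1)\lambda_r\bigr).\tag{11}$$
Every user who reaches round $r$ now knows her bit and stops. The block therefore produces at most $r$ transcripts. Taking $K=\mathsf M$ and $r=k$ proves the upper bound of Theorem 3.

For Theorem 2, let $K=\lceil4\delta r/\mathsf L\rceil$. The hypotheses give $K\le5\delta r/\mathsf L\le\mathsf M$ and $K\varepsilon\ge1$. With probability $1-\delta$, the user stops at once and outputs 0. Otherwise, she names her block of length $K$ and runs the sieve.

The distortion is $(1-\delta)\varepsilon$. There are at most $2\mathsf M/K$ blocks, so (3) bounds the accuracy by $2\delta r/K+1/\mathsf M\le\mathsf L$. By (11), the rate is $O(r\lambda_r\delta^2\varepsilon/\mathsf L)$. Taking $r=J$ gives the bound on $\mathsf R_\infty$. ∎

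### B. Scheme A

Assume $2^{j^*}K\le\mathsf M$. Let $\sigma=\sqrt{\Phi/\Lambda}$, so that $\varepsilon\le\sigma\le\Phi/J$. A value of class $j\ge1$ satisfies $4^j<4\sqrt{\imath(x)/\Lambda}$. Hence
$$\sum_jw_j4^j\le\varepsilon+4\sigma\le5\sigma.\tag{12}$$
Choose $n_j=\lceil4^{-j}K\sigma/J\rceil$.

*Accuracy.* There are at most $2\mathsf M/(2^iK)$ pools at level $i$. Each produces at most $J$ transcripts for empty files and at most $i+1$ incomplete groups. The expected total number of complete class-$j$ groups is at most $\mathsf Mw_j/n_j$. By (3) and (12),
$$\mathsf L\le\sum_i\frac{2(J+i+1)}{2^iK}+\sum_j\frac{w_j}{n_j}=O(J/K).$$

*Rate.* By (12), Step 1 costs at most
$$\sum_{i=1}^{j^*}\bigl(2^iKw_i(i+3)+1\bigr)=O(K\sigma)+O_P(1).$$
Delivery costs at most
$$\sum_j2w_jn_j16^j\Lambda\le10K\Phi/J+O_P(1).$$

It remains to bound the sieve and the list of classes. Let $\omega(x)=\varepsilon+1\{x\ne0\}$. Let $f(0)=1$, and let $f(x)=\lambda_1$ for $x\ne0$. By Lemma 2, a user in a level-$i$ pool $\mathcal U$ downloads on average
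$$O\Bigl((i+1)f(X_M)\Bigl(1+\sum_{m\in\mathcal U}\omega(X_m)\Bigr)\Bigr)$$
bits for these. The term 1 and the term $m=M$ contribute $O_P(1)$.

Let $\pi_i(x)=1$ if $x$ has class $i$, and let $\pi_i(x)=2^{-i}$ otherwise. Given $\mathbf X$, two distinct indices $m,m'$ of a level-$i$ block both belong to its pool with probability at most $\pi_i(X_m)\pi_i(X_{m'})$. Furthermore,
$$\mathsf E[\pi_i(X)\omega(X)]\le2(w_i+\varepsilon2^{-i}),\qquad\mathsf E[\pi_i(X)f(X)]\le\lambda_1w_i+3\cdot2^{-i}.$$
Since $\lambda_1w_i\le\lambda_1\varepsilon\le2$, the product of these two bounds is $O(w_i+\varepsilon4^{-i})=O(\sigma4^{-i})$. The terms $m\ne M$ thus contribute
$$\sum_iO\bigl((i+1)\,2^iK\,\sigma4^{-i}\bigr)=O(K\sigma).$$

Altogether, $\mathsf R=O(K\Phi/J)+O_P(1)$. Taking $K=\lceil C_1JN\rceil$ with a large universal $C_1$, and then $N_P$ large, proves Theorem 1(a). ∎

### C. Scheme B

Assume $K\le\mathsf M$ and choose $n_j=\lceil K/(16^j\Lambda)\rceil$.

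*Rate.* The sieve costs $O(K\varepsilon+1)$, as in (11). The marks cost at most $\sum_{j\le j^*}(1+K\varepsilon2^{-j})$. Delivery costs at most $2K\varepsilon+O_P(1)$. Hence $\mathsf R=O(K\varepsilon)+O_P(1)$.

*Leakage.* Label a transcript by its last sieve round $s$ if $X_M=0$, and by the class $j$ of $X_M$ otherwise. Let $\mu_\gamma$ be the probability of label $\gamma$. Let $\nu_\gamma$ be the expected number of distinct transcripts with that label given $(\mathbf X,F)$. Jensen's inequality, applied within each label of positive probability, gives
$$\mathsf L_{\rm MI}=\mathsf H(T|\mathbf X,F)\le\sum_\gamma\mu_\gamma\log\frac{\nu_\gamma}{\mu_\gamma}.$$
For a round label, $\nu_s\le2\mathsf M/K$. For a class label, $\nu_j\le(\mathsf M/K)(2^{j+1}+w_j16^j\Lambda)$. Using $\log(1+x)\le x\log e$ and $\Lambda\ge1$, we get
$$\mathsf L_{\rm MI}\le\log\frac{\mathsf M}K+\sum_s\mu_s\log\frac2{\mu_s}+\sum_j\bigl(w_j\log(16^j\Lambda)+3\cdot8^{-j}\bigr).$$

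The first sum is $O(1)$, by $\mu\log(2/\mu)\le2\sqrt\mu$, Lemma 2, and (1).

In the second sum, $w_0\log\Lambda\le\varepsilon\log(J/\varepsilon)=O(1)$. Values of class $j\ge1$ satisfy $16^j\Lambda\le16\,\imath(x)$, and every nonempty value has $\imath(x)\ge1$. This sum is therefore at most
$$\mathsf E[1\{X\ne0\}\log\imath(X)]+O(1)\le\log(G/\varepsilon)+O(1),$$
where the last step uses $(1-\varepsilon)\log\imath(0)\ge\log\varepsilon$.

Thus $\mathsf L_{\rm MI}\le\log\bigl(C_2\mathsf MG/(K\varepsilon)\bigr)$ for a universal $C_2$. Let $K$ be the least power of two that is at least $C_2GN/\varepsilon$. For large $N_P$, we have $2^{j^*}\le K\le\mathsf M$ and $\mathsf R=O(GN)$. This proves Theorem 1(b). ∎
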